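# A Short Convergence Proof for the Active Set Smoothing Method for Unconstrained Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a short and self-contained proof is given for the convergence theorem of the active set smoothing method of Zhou and Yang. For a maximum of finitely many continuously differentiable functions whose level sets are bounded, and for inner tolerances tending to zero, it is shown that every inner iteration terminates, that all iterates are bounded, and that every accumulation point of the outer iterates gives a stationary point of the minimax problem. The proof uses three elementary estimates for the smoothing function and the summability of the smoothing parameters. It needs no Lipschitz constant, no lower bound on the stepsizes, and no monotonicity of the smoothed objective across parameter updates.

## 1. Introduction

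The subject of this paper is the finite minimax problem

$$
\min_{x\in R^n}F(x),\qquad F(x)=\max_{j\in Q}f_j(x),\qquad Q=\{1,\dots,q\}. \tag{1}
$$

Smoothing methods replace (1) by a sequence of differentiable problems. Examples include exponential smoothing ([1, 2]), piecewise polynomial smoothing ([3]), and hyperbolic smoothing ([4–6]).

In [7], Zhou and Yang introduced the active set smoothing function

$$
F_t^c(x,\alpha)=c\alpha+\frac t2\sum_{j\in Q}\left(1+\frac{f_j(x)-c\alpha}{t}\right)_+^2, \tag{2}
$$

where $t,c>0$ and $r_+=\max\{r,0\}$. Their method minimizes (2) approximately by Armijo steps, reduces $t$ geometrically, adjusts $c$ and $\alpha$, and repeats. Its main convergence result [7, Theorem 3] states that the accumulation points of the outer iterates are stationary for (1). The proof there also shows that such points exist. It passes through approximation estimates (Lemmas 5–7), Lipschitz continuity of the gradient (Lemmas 8 and 9), a stepsize bound (Lemma 12), eventual monotonicity and boundedness (Lemma 13), and termination of the inner iterations (Lemma 14). We know of no other proof of this theorem.

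In [5, Theorem 7.5], Zhao proved a corresponding result for hyperbolic smoothing. Boundedness is easy in that setting because the smoothing function decreases pointwise with its parameter. In [6, Theorem 8.2], the existence of an accumulation point is assumed. The function (2) lacks this monotonicity: it tends to $+\infty$ as $t\downarrow0$ whenever $F(x)>c\alpha$. In [7], this difficulty is handled by differentiating (2) with respect to $t$ and determining the sign of the derivative in separate cases.

In this paper, the theorem of [7], including termination and boundedness, is derived from two short lemmas. The main simplification is to let the objective increase when $t$ is reduced. The increase is $O(t)$, so its total is finite. The single inequality $F_t^c(x,\alpha)\ge F(x)+|F(x)-c\alpha|$ then bounds $x$ and $\alpha$ together.

The other ingredients are classical. With $u=c\alpha-t$, the function (2) equals

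$$
t+u+\frac1{2t}\sum_{j\in Q}(f_j(x)-u)_+^2,
$$

which, up to the constant $t$, is the quadratic penalty function for minimizing $u$ subject to $f_j(x)\le u$. Our final passage to the limit is the usual multiplier argument for penalty methods ([8, Theorem 17.2]). That argument also appears in [7], and with a complementarity residual like ours in [5]. Our treatment of the line search combines the standard examination of the last rejected step ([9, Proposition 1.2.1]) with the familiar use of sufficient decrease to bound the length of the path (see, e.g., [10]). No result from these works is needed in the proofs.

We work under two assumptions.

**Assumption 1.** Each $f_j\colon R^n\to R$, $j\in Q$, is continuously differentiable.

**Assumption 2.** The set $\{x\in R^n\mid F(x)\le b\}$ is bounded for every $b>0$.

Assumption 2 is the one made in [7]. Assumption 1 is weaker than its counterpart there, which requires twice continuous differentiability and strongly semismooth gradients. Since $F$ is continuous, Assumption 2 implies $\inf F>-\infty$.

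**Definition 1.** A point $x^*$ is *stationary* for (1) if

$$
0\in\partial F(x^*):=\operatorname{conv}\{\nabla f_j(x^*)\mid f_j(x^*)=F(x^*)\}.
$$

## 2. Three Estimates for the Active Set Smoothing Function

For $t,c>0$ and $(x,\alpha)\in R^n\times R$, write

$$
a=c\alpha,\qquad z_j=\frac{(f_j(x)-a+t)_+}{t},\qquad s=\sum_{j\in Q}z_j. \tag{3}
$$

The function $r\mapsto r_+^2$ has the continuous derivative $2r_+$. Hence, under Assumption 1, $F_t^c$ is continuously differentiable, and

$$
F_t^c(x,\alpha)=a+\frac t2\sum_{j\in Q}z_j^2,\qquad
\nabla F_t^c(x,\alpha)=\begin{pmatrix}\sum_{j\in Q}z_j\nabla f_j(x)\\[2pt] c(1-s)\end{pmatrix}. \tag{4}
$$

**Lemma 1.** *With the notation (3), the following hold:*

*(i) $F_t^c(x,\alpha)\ge F(x)+|F(x)-a|$.*

*(ii) $0\le z_j\,(F(x)-f_j(x))\le ts^2$ for every $j\in Q$.*

*(iii) If $t'=\omega t$ with $\omega\in(0,1)$, $c'>0$, and $a-(t-t')\le c'\alpha'\le a$, then*

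$$
F_{t'}^{c'}(x,\alpha')\le a+\frac{ts^2}{2\omega}.
$$

*Proof.* (i) Keep only one term of the sum in (2), with $f_j(x)=F(x)$, and use $(1+r)_+^2\ge4r_+$. This gives

$$
F_t^c(x,\alpha)\ge a+2(F(x)-a)_+=F(x)+|F(x)-a|.
$$

(ii) By (3), $F(x)\le a-t+ts$. If $z_j>0$, then $f_j(x)>a-t$, so $F(x)-f_j(x)\le ts$. Multiply by $z_j$ and use $z_j\le s$. The case $z_j=0$ and the lower bound are trivial.

(iii) Let $z_j'$ be the weights (3) for $t',c',(x,\alpha')$. Since $c'\alpha'-t'\ge a-t$, we have $t'z_j'\le tz_j$, that is, $z_j'\le z_j/\omega$. Now use (4), $c'\alpha'\le a$, and $\sum_j z_j^2\le s^2$. □

## 3. The Active Set Smoothing Method and Its Convergence

We state the method in a form that leaves the search direction and the scaling free within fixed bounds. Remark 1 checks that the algorithm of [7] is a special case. Write $y=(x,\alpha)$ and $\Phi_i=F_{t_i}^{c_i}$. The part of the run with a fixed index $i$ is called *stage* $i$, and its *iterates* are the points tested in Step 1.

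**Algorithm 1.**

*Data.* Constants $\beta,\gamma,\omega\in(0,1)$, $0<m\le M$, and $0<C_l\le C_u$; positive tolerances $\tau_i\to0$; initial values $t_0>0$, $c_0\in[C_l,C_u]$, and $y\in R^{n+1}$. Set $i=0$.

*Step 1 (test).* Let $g=\nabla\Phi_i(y)$. If $\|g\|<\tau_i$, go to Step 4.

*Step 2 (direction).* Choose $d$ with

$$
\|d\|\le M\|g\|,\qquad -\langle g,d\rangle\ge m\|g\|^2. \tag{5}
$$

*Step 3 (Armijo search).* Accept the first $h$ in the list $d,\beta d,\beta^2d,\dots$ for which

$$
\Phi_i(y+h)-\Phi_i(y)\le\gamma\langle g,h\rangle. \tag{6}
$$

Replace $y$ by $y+h$ and return to Step 1.

*Step 4 (parameter update).* Record the *outer iterate* $(x_i,\alpha_i)=y$, and put $a_i=c_i\alpha_i$ and $t_{i+1}=\omega t_i$. Choose $c_{i+1}\in[C_l,C_u]$ and $\alpha'$ with

$$
a_i-(t_i-t_{i+1})\le c_{i+1}\alpha'\le a_i. \tag{7}
$$

Replace $y$ by $(x_i,\alpha')$ and $i$ by $i+1$, and return to Step 1.

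*Remark 1.* Every run of Algorithm 1 of [7] is a run of the algorithm above, with $\omega=\omega_t$ and $\tau_i=\tau(t_i)$. The stopping test and the line search are the same, so only two points need checking.

(a) In [7], a Newton direction is used only if it passes tests that include (5), with $(M,m)$ equal to $(\kappa_1^P,\kappa_2^P)$ or $(\kappa_1,\kappa_2)$; see (43)–(46) there. Otherwise $d=-g$. Thus (5) always holds with $M=\max\{\kappa_1^P,\kappa_1,1\}$ and $m=\min\{\kappa_2^P,\kappa_2,1\}$.

(b) After $t$ is reduced, Subroutine 1 of [7] either keeps $c\alpha$ or lowers it by $(1-\omega)t_i=t_i-t_{i+1}$. These are the two endpoints in (7). It then rescales $c$ by a fixed factor, repeatedly and in one direction, keeping $c\alpha$ fixed and $c\in[C_l,C_u]$. It therefore stops after finitely many operations. Its first call, made with $c=1\in[C_l,C_u]$, only determines our initial data.

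The outer iterate $(x_i,\alpha_i)$ is the point denoted by $(x^{k^i,i},\alpha^{k^i,i})$ in [7].

**Lemma 2.** *Suppose that Assumption 1 holds and $\inf F>-\infty$. Then, in each stage $i$, every line search terminates, every accepted step decreases $\Phi_i$, and Step 4 is reached after finitely many steps.*

*Proof.* Let $\Phi=\Phi_i$ and $\delta=m\tau_i/M$. In Step 2 we have $\|g\|\ge\tau_i$. So (5) gives $\|d\|\ge m\tau_i$ by the Cauchy–Schwarz inequality, and $-\langle g,h\rangle\ge\delta\|h\|$ for every trial step $h$. By (6),

$$
\Phi(y)-\Phi(y+h)\ge\gamma\delta\|h\|\qquad\text{if $h$ is accepted}, \tag{8}
$$

$$
\Phi(y+h)-\Phi(y)-\langle g,h\rangle>(1-\gamma)\delta\|h\|\qquad\text{if $h$ is rejected}. \tag{9}
$$

For fixed $y$, the left side of (9) is $o(\|h\|)$, so the line search terminates. By (8), $\Phi$ decreases.

Suppose that the stage produces an infinite sequence $y_{k+1}=y_k+h_k$. By Lemma 1(i), $\Phi$ is bounded below, so (8) gives $\sum_k\|h_k\|<\infty$. Hence $h_k\to0$ and $y_k$ converges. For large $k$ we have $\|h_k\|<m\tau_i$, so $h_k$ was not the first trial step, and $h_k/\beta$ was rejected. By (9) and the mean value theorem, some $\xi_k$ on the segment from $y_k$ to $y_k+h_k/\beta$ satisfies

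$$
\|\nabla\Phi(\xi_k)-\nabla\Phi(y_k)\|>(1-\gamma)\delta.
$$

This is impossible, because $\xi_k$ and $y_k$ have the same limit and $\nabla\Phi$ is continuous. □

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Then Algorithm 1 performs infinitely many stages, each of finite length, and the set of all its iterates is bounded. In particular, $\{(x_i,\alpha_i)\}$ has an accumulation point. Every such point $(x^*,\alpha^*)$ satisfies $0\in\partial F(x^*)$.*

*Proof.* The assertion about the stages follows from Lemma 2. Let $z_j^i$ and $s_i$ be the quantities (3) at the end of stage $i$. By (4) and the test in Step 1,

$$
\Big\|\sum_{j\in Q}z_j^i\nabla f_j(x_i)\Big\|<\tau_i,\qquad |1-s_i|<\frac{\tau_i}{C_l}. \tag{10}
$$

In particular, $K:=\sup_i s_i^2/(2\omega)$ is finite.

*Boundedness.* By (7) and Lemma 1(iii), stage $i+1$ starts with $\Phi_{i+1}\le a_i+Kt_i$, and $\Phi_{i+1}$ decreases during that stage. By Lemma 1(i), each of its iterates $(x,\alpha)$ therefore satisfies

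$$
F(x)+|F(x)-c_{i+1}\alpha|\le a_i+Kt_i. \tag{11}
$$

The left side is at least $c_{i+1}\alpha$, so the last iterate gives $a_{i+1}\le a_i+Kt_i$. Summing, we find that the right side of (11) never exceeds

$$
B:=a_0+\frac{Kt_0}{1-\omega}.
$$

Thus $\inf F\le F(x)\le B$ and $|F(x)-c_{i+1}\alpha|\le B-\inf F$. Assumption 2 now bounds $x$, and $c_{i+1}\ge C_l$ bounds $\alpha$, uniformly in $i$. Stage $0$ adds only finitely many points.

*Stationarity.* Let $(x^*,\alpha^*)$ be an accumulation point of the outer iterates. Since $0\le z_j^i\le s_i$ and $s_i$ is bounded, there is a subsequence along which $x_i\to x^*$ and $z_j^i\to z_j^*\ge0$ for every $j\in Q$. As $\tau_i\to0$ and $t_i\to0$, passing to the limit in (10) and Lemma 1(ii) gives

$$
\sum_{j\in Q}z_j^*\nabla f_j(x^*)=0,\qquad \sum_{j\in Q}z_j^*=1,\qquad z_j^*\,(F(x^*)-f_j(x^*))=0\quad(j\in Q).
$$

Hence $0\in\partial F(x^*)$. □

By Remark 1, Theorem 1 contains [7, Theorem 3], together with the termination and boundedness statements that support it.

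*Remark 2.* The experiments in [7] use the constant tolerance $10^{-3}$ with $C_l=10^{-2}$, so their tolerances do not tend to zero. The proof above also treats a constant tolerance $\tau_i=\tau<C_l$, under Assumptions 1 and 2. Termination and boundedness are unaffected, since $K$ is still finite. The limiting weights vanish unless $f_j(x^*)=F(x^*)$, their sum is at least $1-\tau/C_l$, and $\|\sum_jz_j^*\nabla f_j(x^*)\|\le\tau$. Dividing by their sum gives

$$
\operatorname{dist}(0,\partial F(x^*))\le\frac{\tau}{1-\tau/C_l}.
$$

## 4. Conclusion

The convergence theorem of the active set smoothing method has been proved from two lemmas, assuming continuously differentiable component functions, bounded level sets, and tolerances tending to zero. The recursion $a_{i+1}\le a_i+Kt_i$ replaces the monotonicity analysis of [7] and treats both of its update rules at once. It also avoids the side condition $\tau(t^i)\le\omega_tc^i$ under which [7, Lemma 13] is stated. The finite length argument in Lemma 2 replaces the Lipschitz and stepsize estimates. Second derivatives and semismoothness serve to define the Newton directions and to study their local rate, but the global convergence proof does not require them.

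## References

[1] S. Xu, "Smoothing method for minimax problems," *Computational Optimization and Applications*, vol. 20, no. 3, pp. 267–279, 2001.

[2] E. Polak, J. O. Royset, and R. S. Womersley, "Algorithms with adaptive smoothing for finite minimax problems," *Journal of Optimization Theory and Applications*, vol. 119, no. 3, pp. 459–484, 2003.

[3] F. Ye, H. Liu, S. Zhou, and S. Liu, "A smoothing trust-region Newton-CG method for minimax problem," *Applied Mathematics and Computation*, vol. 199, no. 2, pp. 581–589, 2008.

[4] A. M. Bagirov, A. Al Nuaimat, and N. Sultanova, "Hyperbolic smoothing function method for minimax problems," *Optimization*, vol. 62, no. 6, pp. 759–782, 2013.

[5] W. Zhao, "A diagonally modified L-BFGS method for finite minimax problems," arXiv:2608.29300, 2026.

[6] W. Zhao, "Preconditioned three-term conjugate gradient framework for nonconvex finite minimax problems," arXiv:2609.13754, 2026.

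[7] Z. Zhou and Q. Yang, "An active set smoothing method for solving unconstrained minimax problems," *Mathematical Problems in Engineering*, vol. 2020, Article ID 9108150, 25 pages, 2020.

[8] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd edition, Springer, New York, 2006.

[9] D. P. Bertsekas, *Nonlinear Programming*, 2nd edition, Athena Scientific, Belmont, MA, 1999.

[10] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM Journal on Optimization*, vol. 16, no. 2, pp. 531–547, 2005.
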